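# Verifying Perfect Bayesian Equilibria, with an Exponential Separation from Sequential Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Perfect Bayesian equilibrium (PBE) replaces the limit of trembles in the definition of sequential equilibrium with a few explicit conditions on beliefs. It is often adopted because such conditions look easier to check. We prove that the opposite holds once the conditions require players to deviate independently. Verifying an equilibrium under strategic independence, the condition of Battigalli and of Kohlberg and Reny, is NEXP-hard. It therefore has no polynomial-time algorithm, unconditionally, although a sequential equilibrium can be verified in polynomial time. Further axioms do not help: the bound holds for every definition that implies independence, admits all sequential equilibria by the soundness of its axioms, and compares boundedly many strategy profiles in each axiom. Definitions of this kind stated on the game tree, with "no signaling what you don't know" in place of independence, are NP-hard to verify with three players. In contrast, Bonanno's PBE, which omits independence, has a computational advantage. For any number of players, we give a polynomial-time algorithm that finds beliefs making a given strategy profile a PBE whenever such beliefs exist.

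## 1 Introduction

A Nash equilibrium of an extensive-form game (EFG) may prescribe irrational play at information sets that are never reached. The main refinements for imperfect information address this with an *assessment*, which pairs a strategy profile with beliefs. Play must be optimal given the beliefs, and the beliefs must be consistent with play. In a sequential equilibrium (SE), consistency means that the assessment is a limit of completely mixed profiles and their Bayesian beliefs. This is the KW-consistency of Kreps and Wilson [14].

A long line of work replaces the limit with explicit conditions on the relative likelihood of zero-probability events. Fudenberg and Tirole [4] require that a move signal nothing the mover does not know. Battigalli [1], Swinkels [18], and Kohlberg and Reny [11] study a stronger condition, independence of the players' strategies. Even that condition is strictly weaker than KW-consistency [11]. Bonanno [2] drops independence and asks only for a plausibility order on histories, together with Bayes' rule. He later considers independence axioms that narrow the gap to SE [3].

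Konicki, Chakraborty, and Wellman [12] recently chose Bonanno's PBE as the target of a game solver, citing its ease of verification relative to KW-consistency. Their choice raises a question about this whole line of work. *Does replacing trembles with axioms make equilibria easier to handle, and how much independence can the axioms afford?*

We study two tasks that a solver faces. **Verification** asks whether a given assessment is an equilibrium. **Completion** asks whether some beliefs make a given strategy profile an equilibrium.

### 1.1 Our Contributions

- Under strategic independence, both tasks are NEXP-hard. This remains true after adding any axioms that hold for trembles and mention boundedly many profiles (Theorem 4.2). Since SE can be verified in polynomial time, the separation needs no complexity assumption.
- For the analogous definitions on histories, no-signaling makes both tasks NP-hard with three players (Theorem 4.3).
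- For Bonanno's PBE, both tasks take polynomial time with any number of players (Theorem 4.1).

| Consistency requirement | Verification | Completion |
|---|---|---|
| Plausibility order and Bayes' rule | P | **P** |
| With no-signaling, and any sound axioms of bounded width | **NP-hard** | **NP-hard** |
| With strategic independence, and any sound axioms of bounded width | **NEXP-hard** | **NEXP-hard** |
| KW-consistency | P [6] | ∃ℝ-complete [9] |

### 1.2 Further Related Work

Gatti and Panozzo [6] show that one can decide in polynomial time whether a given assessment is an SE, for any number of players. Completion to an SE is NP-hard with three or more players [10], and is in fact ∃ℝ-complete [9]. With two players it takes polynomial time [5]. Our algorithm builds beliefs level by level, as in that two-player algorithm and in Myerson's analysis of codomination [15]. Graf, Engesser, and Nebel [8] compute all sequential equilibria of small games symbolically. We know of no earlier lower bound for verifying the intermediate notions above.

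The gap between independent and additive orders is classical in measurement theory [13], as are obstacles to finite axiomatization [17]. From that literature we borrow the idea of breaking the ties of an additive order in a non-additive way. The closest hardness result we know is the PSPACE-completeness of dominance and consistency for CP-nets [7]. That problem does not require an independent total order. Our main construction produces such an order on exponentially many profiles and stores an exponentially long witness in it.

## 2 Technical Preliminaries

Let $G$ be a finite EFG with perfect recall, rational data, and positive chance probabilities. Its set of histories is $H$. Actions at different information sets are regarded as distinct. For a behavior profile $\sigma$, we write $\sigma(a)$ for the probability of an action or chance outcome $a$. We call $a$ a **deviation** if $\sigma(a)=0$.

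A belief system $\mu$ gives a distribution $\mu(\cdot\mid I)$ on each information set $I$. Let $U_j(\sigma\mid h)$ be player $j$'s expected utility from $h$. The assessment $(\sigma,\mu)$ is **$\varepsilon$-sequentially rational** if

$$\sum_{h\in I}\mu(h\mid I)\,\big[U_j(\sigma_j',\sigma_{-j}\mid h)-U_j(\sigma\mid h)\big]\le\varepsilon$$

for every player $j$, information set $I$ of $j$, and strategy $\sigma_j'$. We omit $\varepsilon$ when it is zero.

### 2.1 Perfect Bayesian Equilibrium

A **relative probability** on a finite set is a total preorder $\precsim$ together with a positive function $\nu$. We read $x\prec y$ as "$x$ is more plausible than $y$". The **odds** of two nonempty sets are

$$\rho(E:F)=\frac{\nu(E\cap M)}{\nu(F\cap M)}\in[0,\infty],$$

where $M$ is the set of most plausible elements of $E\cup F$. This is equivalent to a conditional probability system [11, 15].

Let $S$ be the set of pure strategy profiles, with Nature counted as a player. Let $S(h)$ and $S(I)$ be the profiles that reach $h$ and $I$.

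**Definition 2.1 (Systems).** A **history system** for $(\sigma,\mu)$ is a relative probability on $H$ such that, for every edge $(h,ha)$ and every $h\in I$,

$$\rho(ha:h)=\sigma(a),\qquad \rho(h:I)=\mu(h\mid I).$$

A **profile system** is a relative probability on $S$ such that

$$\rho(S(ha):S(h))=\sigma(a),\qquad \rho(S(h):S(I))=\mu(h\mid I).$$

A **Bonanno PBE** is a sequentially rational assessment that has a history system. The order expresses AGM-consistency, and $\nu$ expresses Bayes' rule within each plausibility class. Formulations differ in where Bayes' rule is imposed; [12] states it only at reachable information sets. We impose it throughout each class.

**Definition 2.2 (No-signaling and independence).** A history system satisfies **no-signaling** if

$$h\precsim h'\iff ha\precsim h'a$$

whenever $h,h'$ share an information set with action $a$. A profile system is **independent** if

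$$(\pi_j,\pi_{-j})\precsim(\pi_j,\pi'_{-j})\iff(\pi'_j,\pi_{-j})\precsim(\pi'_j,\pi'_{-j})$$

for every player $j$ and all profiles $\pi,\pi'$.

The conditions in [1, 4, 11] require the corresponding odds to be equal. They imply these ordinal versions, and our lower bounds cover both.

### 2.2 Definitions by Axioms

A **tremble limit** for $\sigma$ is a relative probability on $H$ or $S$ whose pairwise odds are the limits of probability ratios along a sequence of completely mixed profiles tending to $\sigma$. Every such sequence has a subsequence that defines a tremble limit.

**Definition 2.3 (Axioms).** An **axiom of width $k$** is a condition imposed on every $k$-tuple of histories, or on every $k$-tuple of profiles. It may depend arbitrarily on $G$, $\sigma$, the tuple, and the pairwise odds within the tuple. It is **sound** if all tremble limits satisfy it.

A **history definition** or **profile definition** of PBE is a set of sound axioms of bounded width. Its equilibria are the sequentially rational assessments that have a system of the corresponding kind satisfying those axioms.

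Every SE is an equilibrium under every such definition. No-signaling and independence, in either version, are sound axioms of width four. Bonanno's PBE is the history definition with no axioms.

## 3 Algorithm for Finding PBE Beliefs

PBE-CFR [12] spreads off-path beliefs uniformly over the most plausible nodes. In general, supporting beliefs must also depend on payoffs.

**Example 3.1.** In a zero-sum game, player 1 stays out for payoff $0$ or enters with $L$ or $R$. Player 2 observes only entry and chooses $l$ or $r$. Player 1 receives $1,-3,-5,1$ at $Ll,Lr,Rl,Rr$. Suppose player 1 stays out and player 2 mixes evenly. This is a PBE exactly when $\mu(L)=3/5$, which is not uniform on any set of nodes.

Fix $\sigma$ and a rational $\varepsilon\ge0$. Deleting all deviations splits the tree into **components**, which themselves form a rooted tree. Let $C(h)$ be the component of $h$, and let $p(h)>0$ be the probability of reaching $h$ from the root of $C(h)$.

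For each information set $I$, let $K_I$ be the cone of nonnegative multiples of beliefs that satisfy $\varepsilon$-sequential rationality at $I$. Appendix A.1 gives a linear description of polynomial size.

**Algorithm 1: CompleteBeliefs$(G,\sigma,\varepsilon)$**

1. Mark every component as unplaced.
2. While an unplaced component remains:
   - Call an unplaced component *available* if it is the root or its parent is placed.
   - Call an information set *open* if it meets no placed component.
   - Find a probability vector $\lambda$, supported on available components, with $(\lambda_{C(h)}p(h))_{h\in I}\in K_I$ for every open $I$. If there is none, return None.
   - Place the components with $\lambda_C>0$ as the next plausibility class, and set $\nu(h)=\lambda_{C(h)}p(h)$ on them.
3. Return the beliefs $\mu(h\mid I)=\rho(h:I)$.

## 4 Theoretical Results

Our first result says that Algorithm 1 never needs to backtrack. The proof is in Appendix A.1.

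**Theorem 4.1.** *For any number of players, Algorithm 1 runs in polynomial time. It returns beliefs $\mu$ such that $(\sigma,\mu)$ is $\varepsilon$-sequentially rational and has a history system whenever such beliefs exist, and returns None otherwise. Verification of a Bonanno PBE also takes polynomial time.*

The next theorem is our main result.

**Theorem 4.2.** *For every profile definition of PBE whose axioms imply independence, verification and completion are NEXP-hard. Hence neither problem is in NP, and for some $c>0$ neither can be solved in time $O(2^{N^c})$ on inputs of size $N$. With ordinal independence as the only axiom, verification is NEXP-complete.*

**Theorem 4.3.** *For every history definition of PBE whose axioms imply no-signaling, verification and completion are NP-hard. This holds in three-player games without chance in which each player moves at most once. With ordinal no-signaling as the only axiom, verification is NP-complete.*

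We divide the proofs into lemmas, which are proved in Appendices A.2–A.6. The first lets us satisfy all sound axioms without knowing what they are.

A **weighting** assigns a positive number to each deviation and zero to every other action and chance outcome. It orders histories, or profiles, by total weight, with smaller weight meaning more plausible. A system is **$k$-additive** if:

- $\nu(x)$ is the product of the positive probabilities $\sigma(a)$ over the actions and chance outcomes in $x$; and
- on every set of at most $k$ elements, its order agrees with that of some weighting.

**Lemma 4.4.** *A $k$-additive system satisfies every sound axiom of width at most $k$.*

Both verification bounds come from one constraint problem. Write $\operatorname{cmp}(x,y)=+1,0,-1$ when $x\prec y$, $x\sim y$, $y\prec x$, respectively.

Call three signs **balanced** if they are all zero or include both $+1$ and $-1$. Equivalently, they are the signs of three reals with sum zero. Equivalently again, they equal

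$$\operatorname{cmp}(P_1,P_2),\quad \operatorname{cmp}(P_2,P_3),\quad \operatorname{cmp}(P_3,P_1)$$

for a total preorder on three objects. Indices $i\in\{1,2,3\}$ are taken cyclically below.

**Definition 4.5 (Sign systems).** A **sign system** consists of disjoint variable sets $V_1,V_2,V_3$, triples $R\subseteq V_1\times V_2\times V_3$, and *pinned* variables $o_i\in V_i$ and $u\in V_1$.

A **solution** assigns signs $s(v)\in\{-1,0,1\}$ so that $s(o_i)=0$, $s(u)=1$, and every triple is balanced. It is **$k$-linear** if, for any set of at most $k$ triples, some real function $f$ on the variables has $\operatorname{sign}f=s$ and sums to zero on each of those triples.

The system is **succinct** if each $V_i$ is a copy of $\{0,1\}^d$ and $R$ is given by a Boolean circuit.

Fix $k\ge4$. All constructions in the following lemmas take polynomial time.

**Lemma 4.6.** *A 3-CNF formula can be converted into a sign system that has a $k$-linear solution if the formula is satisfiable, and no solution otherwise. A succinct formula can be converted in the same way into a succinct system.*

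**Lemma 4.7.** *A succinct sign system can be converted into a game and a sequentially rational assessment $(\sigma,\mu)$ such that:*

1. *If the sign system has a $k$-linear solution, then $(\sigma,\mu)$ has a $k$-additive profile system.*
2. *If any sequentially rational $(\sigma,\mu')$ has an independent profile system, then the sign system has a solution.*

The idea is that a comparison between two profiles can depend only on the players whose strategies differ. We let those players spell out the name of a variable, so that the comparison stores its sign. Independence copies each of polynomially many beliefs into exponentially many contexts. Transitivity then enforces all the triples.

**Lemma 4.8.** *An explicit sign system can be converted into a game as in Theorem 4.3 and a sequentially rational assessment such that:*

1. *A $k$-linear solution yields a $k$-additive history system for the assessment.*
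2. *A no-signaling history system for the assessment yields a solution.*

**Lemma 4.9.** *A 3-CNF formula can be converted into a game as in Theorem 4.3 and a profile $\sigma$. If the formula is satisfiable, then $\sigma$ is part of an SE. Otherwise, no sequentially rational $(\sigma,\mu)$ has a no-signaling history system.*

*Proof of Theorems 4.2 and 4.3.* Let $k\ge4$ bound the width of the axioms. Succinct 3SAT, in which a circuit maps the index of a clause to its three literals, is NEXP-complete [16].

Compose Lemmas 4.6 and 4.7. A satisfiable formula gives an equilibrium $(\sigma,\mu)$ by Lemma 4.4. An unsatisfiable formula gives a profile $\sigma$ that belongs to no equilibrium. Both problems are therefore NEXP-hard. The unconditional consequences follow from the deterministic and nondeterministic time hierarchy theorems.

In the same way, Lemmas 4.4, 4.6, and 4.8 give NP-hardness of verification for history definitions. Lemma 4.9 gives NP-hardness of completion.

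For the upper bounds, guess the order and check the axiom. Once the order is fixed, Definition 2.1 imposes homogeneous linear equations on $\nu$, so a linear program decides whether a positive $\nu$ exists. The program has polynomial size on $H$ and exponential size on $S$. Sequential rationality is checked in polynomial time as in Appendix A.1. ∎

## 5 Discussion

The difficulty of verification is not monotone in the strength of consistency. KW-consistency forces the plausibility order to be additive, so one weight per action describes it. Independence and other axioms of bounded width allow orders with exponentially many discrete choices, and deciding whether those choices can be made is hard.

For solver design, the two ends of the hierarchy have different advantages. If independent deviations matter and beliefs are supplied, SE is tractable to verify. If a solver returns only strategies, Bonanno's PBE is tractable to complete. Binary search on $\varepsilon$ in Algorithm 1 then approximates the smallest worst-case believed regret that any history system can give those strategies.

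Theorem 4.2 uses an unbounded number of players, and Theorem 4.3 uses three. We make no hardness claim for two players. The results also do not cover the definition in [4] restricted to multistage games with observed actions, or definitions that posit no common relative probability, such as Watson's plain consistency [19].

# Technical Appendices

## A Omitted Proofs

### A.1 Proof of Theorem 4.1

We first describe $K_I$ for an information set of player $j$. Let $y\in\mathbb R_{\ge0}^I$. For a terminal node $z$ below $h\in I$, let $y(z)$ be $y_h$ times the probability of the moves of Nature and the other players from $h$ to $z$.

Introduce a variable $t_J$ for each information set $J$ of $j$ at or after $I$. For every action $a$ at $J$, require

$$t_J\ge\sum_z y(z)u_j(z)+\sum_{J'}t_{J'},$$

where the sums range over the terminal nodes and information sets of $j$ at which $j$'s most recent action is $a$. By perfect recall and backward induction, the least feasible $t_I$ is the best-response value against $y$. Adding

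$$t_I\le\sum_{h\in I}y_h\big(U_j(\sigma\mid h)+\varepsilon\big)$$

therefore describes $K_I$.

Each round solves a linear program of polynomial size whose coefficients do not involve earlier values of $\lambda$. Each successful round places a component, so the running time is polynomial.

Suppose the algorithm returns beliefs. Within a component, all nodes are tied and $\nu$ is proportional to $p$. Every child component is placed after its parent. The output is thus a history system. Each $I$ is open in the first round that places one of its nodes, and its belief is proportional to that round's nonzero vector in $K_I$.

Conversely, suppose suitable beliefs exist, with history system $(\precsim^*,\nu^*)$. In this system the nodes of each component are tied, $\nu^*(h)=\lambda^*_{C(h)}p(h)$ for some $\lambda^*>0$, and parent components strictly precede their children.

Consider any round, and let $\mathcal M$ be the set of $\precsim^*$-minimal unplaced components. They are all available. An open $I$ meets only unplaced components. Hence the restriction of $\nu^*$ to the nodes of $I$ in $\mathcal M$ is either zero or proportional to the given belief at $I$. In both cases it lies in $K_I$. Restricting $\lambda^*$ to $\mathcal M$ and normalizing gives a feasible point, so the algorithm never returns None.

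For verification, check sequential rationality and run the algorithm with $K_I$ replaced by the ray through $\mu(\cdot\mid I)$. ∎

### A.2 Proof of Lemma 4.4

Fix at most $k$ elements and a weighting $w$ that orders them correctly. At each information set, play a deviation $a$ with probability proportional to $\eta^{w(a)}$, and any other action with probability proportional to $\sigma(a)$.

As $\eta\to0$, these profiles tend to $\sigma$, and an element $x$ has probability $(1+o(1))\nu(x)\eta^{w(x)}$. The resulting tremble limit has the same odds on the chosen elements as the given system. Every sound axiom therefore holds on them. ∎

### A.3 Proof of Lemma 4.6

The *master variables*, all in $V_1$, are the variables of the formula, the pinned variable $u$, and a new variable $y_C$ for each clause. For $C=\ell_1\vee\ell_2\vee\ell_3$, we enforce balance of

$$(\ell_1,\ell_2,-y_C)\qquad\text{and}\qquad(y_C,\ell_3,-u),\tag{1}$$

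where a negative literal stands for minus its variable.

For each of these six occurrences, create a *wire* $z_0,\dots,z_L$. Here $z_0$ is the master and the other variables are fresh. Choose $L\in\{k+1,k+2\}$ to be odd exactly when the occurrence is negated. Put consecutive variables in different parts, and put $z_L$ in the part given by the occurrence's position in (1). This is possible because a triangle has walks of every length at least two between any two vertices, equal or not.

Each consecutive pair forms a triple of $R$ with the pinned zero of the remaining part. This forces $s(z_{t+1})=-s(z_t)$. The three wire ends for each expression in (1) also form a triple.

In a solution, $s(u)=1$ forces $y_C$ or $\ell_3$ to be positive. If $y_C$ is positive, so is $\ell_1$ or $\ell_2$. Setting the positive variables to true and the rest to false therefore satisfies the formula.

Conversely, encode a satisfying assignment by $\pm1$. Let $s(y_C)=1$ if $\ell_1\vee\ell_2$ holds, and $s(y_C)=-1$ otherwise. Both expressions in (1) are balanced, and the signs extend along the wires.

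To prove $k$-linearity, fix at most $k$ triples. Every wire has a triple outside this set. Put $f=s$ on the masters and pinned zeros. Give the three wire ends of each expression real values with the required signs and sum zero. Propagate values by negation from both ends of each wire up to an omitted triple. The result has sign $s$ and sums to zero on every chosen triple.

For a succinct formula, name each fresh variable by its clause, occurrence, and position on the wire. Unused names are variables in no triple. Every triple contains a fresh variable, so a circuit can test membership in $R$ by reading off a clause index and listing that clause's $O(k)$ triples. ∎

### A.4 Proof of Lemma 4.7

#### Tapes

A *tape* is a vector $x\in\{0,1\}^m$, whose positions are *cells*. A *check* is an integer affine function $q(x)=q_0+\sum_jq_jx_j$, with a *scope* of at most four cells outside which $q_j=0$.

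Checks express circuits. We have $b=\neg a$ exactly when $a+b-1=0$. We have $c=a\wedge b$ exactly when $a+b-2c-e=0$ for some bit $e$, which is then unique.

For each $i$, express in this way a circuit that reads $v\in V_i$ as an integer and computes the binary digits of $v,v^2,\dots,v^{k-1}$. This gives disjoint sets of cells $B_i$ and sets of checks $Q_i$ with scopes in $B_i$. The common zeros of $Q_i$ on $B_i$ consist of one *codeword* for each $v\in V_i$.

Feed the three inputs to the circuit for $R$, and add a check that it accepts. Add identically zero checks if needed so that every cell lies in some scope. Let $Q$ be the set of all checks. A tape is *valid* if they all vanish. Then:

- **(T1)** The triples whose codewords appear together on a valid tape are exactly those in $R$.
- **(T2)** Any real values on at most $k$ codewords of $B_i$ are attained by an affine function of the cells in $B_i$.

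For (T2), interpolate by a polynomial in $v$ of degree less than $k$. It is affine in the stored digits.

#### A cycle of states

We build a directed cycle whose vertices are *states* and whose edges are *links*. Each link *cuts* certain cells and checks.

A *sweep* is a path with one link for each $q\in Q$. That link cuts $q$ and the cells in its scope. A *side* consists of $k+1$ consecutive sweeps. The cycle has three vertex-disjoint sides $P_1,P_2,P_3$ and three further links, called *bridges*. Bridge $i$ joins the end of $P_i$ to the start of $P_{i+1}$. It cuts the cells in $B_i$ and the checks in $Q_i$.

For a cell or check $y$, delete all links that cut $y$. The remaining arc that contains a state $c$ is its *phase* $\phi_y(c)$.

The *direct route* between two states stays within their common side, or crosses only the bridge between their two sides. The other route contains a whole side and so cuts everything. Therefore:

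- **(C1)** $\phi_y(c)\ne\phi_y(c')$ exactly when the direct route between $c$ and $c'$ cuts $y$.
- **(C2)** If $j$ is in the scope of $q$, then $\phi_j(c)$ determines $\phi_q(c)$.

Property (C2) holds because every link that cuts $q$ also cuts $j$.

#### The game

There is a *controller*, one player for each cell, and an *observer*. The controller chooses *stay* or a state. Cell player $j$ chooses *stay* or a pair $(\phi,b)$ consisting of a $j$-phase and a bit. Each of these players has a single information set.

A *test* is a link $(c,c')$ together with an assignment $\alpha$ to the cells it cuts. We use the following tests:

- For each sweep link with check $q$, every $\alpha$ with $q(\alpha)=0$ gives a *tie test*.
- Bridge $i$ with the codeword of $o_i$ gives a tie test.
- Bridge 1 with the codeword of $u$ gives the *strict test*.

Nature chooses uniformly among the tests and one extra outcome. After a test, the controller moves, followed in index order by the players of the cut cells. There are two designated histories:

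$$h=\big(c,\ (\phi_j(c),\alpha_j)_j\big),\qquad h'=\big(c',\ (\phi_j(c'),\alpha_j)_j\big).$$

A move that leaves both paths ends the game. The pair $\{h,h'\}$ is an information set of the observer, who has two actions and moves last. After Nature's extra outcome, the cell players move in order until one deviates or all have moved.

The game has polynomial size. Nobody moves twice in a play, so it has perfect recall.

Under $\sigma$, the observer mixes evenly and the other players stay. Only the observer has nonzero payoffs. In a tie test, she receives $1$ for correctly naming her node. In the strict test, she receives $1$ for taking her first action at $h'$. All other payoffs are zero.

Sequential rationality holds exactly when her belief on $(h,h')$ is $(1/2,1/2)$ at every tie test and $(1,0)$ at the strict test. Let $\mu$ have these beliefs. The other information sets are reached with positive probability, and there $\mu$ follows Bayes' rule.

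Write $\langle c,x\rangle$ for the profile in which the controller plays $c$ and each cell player $j$ plays $(\phi_j(c),x_j)$, with fixed choices for Nature and the observer.

#### Proof of part 2

Consider a link $(c,c')$. By (C1), the profiles $\langle c,x\rangle$ and $\langle c',x\rangle$ differ only at the controller and the cut cells. Applying independence one player at a time shows that their comparison is unchanged when the other players' strategies are changed in both profiles.

For a test, the profiles in $S(h)$ and $S(h')$ pair off according to those other strategies, and all pairs compare in the same way. The most plausible elements of $S(h)$ and $S(h')$ therefore compare in that way too. The observer's beliefs force this comparison to be $0$ for a tie test and $+1$ for the strict test.

For $v\in V_i$, define

$$s(v)=\operatorname{cmp}(\langle c,x\rangle,\langle c',x\rangle),$$

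where $(c,c')$ is bridge $i$ and $x$ is any tape with the codeword of $v$ on $B_i$. This is well defined, and the bridge tests give $s(o_i)=0$ and $s(u)=1$.

Given $(v_1,v_2,v_3)\in R$, take a valid tape $x$ for it. Every sweep link has a tie test that agrees with $x$. Thus the profiles $\langle c,x\rangle$ with $c$ on any one side are tied. The three sides compare cyclically by $s(v_1),s(v_2),s(v_3)$, so these signs are balanced.

#### Proof of part 1

Let $s$ be a $k$-linear solution. We construct a weighting with few ties and break those ties using $s$.

*Step 1: the weighting.* Choose reals $Z$, $X_{j,b}$, $A_{j,\phi}$, and $Y_{q,\psi}$ that are jointly linearly independent over $\mathbb Q$. Here $b$ ranges over bits, $\phi$ over $j$-phases, and $\psi$ over $q$-phases. Give the deviations the weights

$$W(c)=Z-\sum_jA_{j,\phi_j(c)}+\sum_q q_0\,Y_{q,\phi_q(c)},$$

$$W(j;\phi,b)=X_{j,b}+A_{j,\phi}+\sum_{q:\ j\in\operatorname{scope}(q)}q_j\,b\,Y_{q,\psi(q,\phi)}.$$

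The symbol $\psi(q,\phi)$ denotes the $q$-phase determined by $\phi$ through (C2). Take $Z$ and the $X_{j,b}$ large enough that all these weights are positive. Summing gives

$$W(\langle c,x\rangle)=Z+\sum_jX_{j,x_j}+\sum_qY_{q,\phi_q(c)}\,q(x).\tag{2}$$

*Step 2: its ties.* Ignore the choices of Nature and the observer, and suppose $W(\pi)=W(\pi')$. The coefficients of $Z$ show that the controller stays in both profiles or in neither. The coefficients of the $X_{j,b}$ show that each cell player stays in both or uses the same bit in both. Let $x$ be their common tape, with zero at staying cells.

If the controller stays, the coefficients of the $A_{j,\phi}$ show that $\pi=\pi'$. Otherwise, let the two states be $c$ and $c'$. Those coefficients leave two possibilities for each cell $j$:

- $\phi_j(c)=\phi_j(c')$, and player $j$ acts identically in both profiles;
- $\phi_j(c)\ne\phi_j(c')$, and player $j$ chooses $(\phi_j(c),x_j)$ in $\pi$ and $(\phi_j(c'),x_j)$ in $\pi'$.

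Consequently, for *any* real weights $w$ on deviations,

$$w(\pi')-w(\pi)=w(\langle c',x\rangle)-w(\langle c,x\rangle).\tag{3}$$

Apply this to $W$. Equation (2), linear independence, and (C1) give:

- **(E)** Every check cut by the direct route between $c$ and $c'$ vanishes at $x$.

*Step 3: the order.* Order profiles first by $W$. If the controller stays in a class of equal weight, leave that class tied. Any other class has a common tape $x$. Within it, tie profiles whose states lie on the same side.

If the states lie on $P_i$ and $P_{i+1}$, their direct route crosses bridge $i$. By (E), $x$ carries the codeword of some $v\in V_i$ on $B_i$. Let $\operatorname{cmp}$ of the two profiles, in that order, be $s(v)$.

This defines a total preorder on a class that meets at most two sides. If a class meets all three, choose a state from each. Their three direct routes cover the cycle, so $x$ is valid by (E). Its triple lies in $R$ and is balanced, and the comparisons again form a total preorder.

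Let $\nu$ be the product of the positive probabilities. It is constant on $S$.

*Step 4: this is a profile system for $(\sigma,\mu)$.* The most plausible profiles in $S(h)$ are those with no deviations beyond the ones in $h$. They differ only in the choices of Nature and the observer, and they are all tied. This gives the required odds on every edge, and Bayes' rule at every reached information set.

For a test, the most plausible profiles in $S(h)$ and $S(h')$ differ only at the controller and the cut cells. Their weight difference equals that of $\langle c,x\rangle$ and $\langle c',x\rangle$, where $x$ extends $\alpha$ by zeros. Every check cut by the link vanishes at $\alpha$, so the difference is zero by (2).

Step 3 then ties these profiles for a sweep test and compares them by $s(o_i)=0$ or $s(u)=1$ for a bridge test. The two sets contain equally many most plausible profiles. The observer's beliefs are therefore those of $\mu$.

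*Step 5: the system is $k$-additive.* Fix at most $k$ profiles. Call the states and tapes of those in which the controller deviates *sampled*. The sampled valid tapes give at most $k$ triples. Choose a real function $f$ with sign $s$ that sums to zero on them.

By (T2), there is an affine function $f_i$ of $B_i$ that equals $f(v)$ on each codeword $v$ appearing on $B_i$ in a sampled tape. Then

$$g=f_1+f_2+f_3$$

vanishes on every sampled valid tape.

Among the $k+1$ sweeps of $P_1$, choose one with no sampled state in its interior. Label each link of the cycle by an affine function of the cells it cuts:

- Bridge $i$ receives $f_i$.
- The links of the chosen sweep receive functions that sum to $-g$. This is possible because the sweep cuts every cell.
- All other links receive zero.

The labels sum to zero around the cycle. Hence there are affine functions $F_c$ such that $F_{c'}-F_c$ is the label of each link $(c,c')$. The coefficient of $x_j$ in $F_c$ changes only at links that cut $j$, so it depends only on $\phi_j(c)$.

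Let $w(c)$ be the constant term of $F_c$. Let $w(j;\phi,b)$ be $b$ times the coefficient of $x_j$ in phase $\phi$. Then $w(\langle c,x\rangle)=F_c(x)$.

Take two chosen profiles of equal $W$-weight, with states $c,c'$ and tape $x$. Their direct route contains either all or none of the chosen sweep. If it contains that sweep, then $x$ is valid by (E), and $g(x)=0$. In either case the sweep contributes nothing, and

$$F_{c'}(x)-F_c(x)=\begin{cases}0,&c,c'\text{ on the same side},\\ f(v),&c\in P_i,\ c'\in P_{i+1},\end{cases}$$

where $v$ is the variable encoded on $B_i$.

By (3), $w$ breaks the ties of $W$ among the chosen profiles exactly as Step 3 does. For small $\delta>0$, the function $W+\delta w$ is positive on deviations and preserves every strict comparison of $W$. It is therefore a weighting that induces the required order on the chosen profiles. ∎

### A.5 Proof of Lemma 4.8

Player 1 either stays, which ends the game, or chooses $(v,0)$ or $(v,1)$ for a variable $v$. If $v$ is not pinned, she may also choose $(v,*)$. Player 2 observes only $v$. He either stays, which ends the game, or chooses a triple $r$ containing $v$. The game also ends after $(v,*)r$.

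For each $r=(v_1,v_2,v_3)$, player 3 has the three information sets

$$P_i^r=\{(v_{i-1},1)r,\ (v_i,0)r\},$$

with two actions at each. All payoffs are zero.

Under $\sigma$, players 1 and 2 stay and player 3 mixes evenly. Player 3 has uniform beliefs. Player 2 is certain of $(v,*)$ when $v$ is not pinned. He has uniform beliefs at each $o_i$ and is certain of $(u,0)$ at $u$.

For part 2, put $s(v)=\operatorname{cmp}((v,0),(v,1))$. Player 2's beliefs give the pinned signs. Player 3's beliefs tie the two nodes of each $P_i^r$. No-signaling gives $\operatorname{cmp}(P_i^r,P_{i+1}^r)=s(v_i)$, so every triple is balanced.

For part 1, choose rationally independent reals with $0<A'_v<A_v<D_r$. Give $(v,*)$ weight $A'_v$, give $(v,0)$ and $(v,1)$ weight $A_v$, and give player 2's action $r$ at $v$ weight $D_r-A_v$.

Order histories by weight, and keep each history tied with its extensions by positive-probability actions. Up to such extensions, the only classes with more than one history are the pairs $\{(v,0),(v,1)\}$ and the sets $P_1^r\cup P_2^r\cup P_3^r$. Order each pair by $s(v)$. In each of the latter sets, tie the nodes of $P_i^r$ and set $\operatorname{cmp}(P_i^r,P_{i+1}^r)=s(v_i)$. This is possible by balance. With $\nu$ the product of the positive probabilities, we obtain a history system for the assessment.

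Any $k$ histories involve at most $k$ triples. Choose a real function $f$ for these triples by $k$-linearity. Perturb the weight of $(v,1)$ by $\delta f(v)$, and the weight of action $r$ at $v_i$ by $\delta\sum_{t<i}f(v_t)$.

For an involved triple, both nodes of $P_i^r$ receive the perturbation $\delta\sum_{t<i}f(v_t)$. When $i=1$, this uses $f(v_1)+f(v_2)+f(v_3)=0$. For small $\delta>0$, the perturbed weighting induces the required order on the chosen histories. ∎

### A.6 Proof of Lemma 4.9

We may assume that each clause contains three distinct variables. Player 1 stays or names a literal. Player 2 sees only its variable, and stays or names a clause containing that variable. Staying ends the game. Player 3 sees only the clause and accepts or rejects.

Player 3 receives $1$ for rejecting when the named literal is not in the clause. All other payoffs are zero. Let $\sigma$ prescribe stay, stay, and accept. An assessment with this profile is sequentially rational exactly when each belief of player 3 is supported on literals of the observed clause.

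Suppose such an assessment has a no-signaling history system. At clause $C$, a most plausible node has the form $\ell C$ with $\ell\in C$. The node $(\neg\ell)C$ has zero belief, so $\ell C\prec(\neg\ell)C$. No-signaling gives $\ell\prec\neg\ell$. Making the more plausible literal of each variable true, with ties resolved arbitrarily, satisfies every clause.

Conversely, take a satisfying assignment and select a true literal in each clause. Give true literals weight $1$ and false literals weight $2$. Give action $C$ weight $1$ at the variable selected for $C$, and weight $3$ at its other variables. At clause $C$, the node of the selected literal has weight $2$, and every other node has weight at least $3$. The trembles of Appendix A.2 therefore converge to an SE with profile $\sigma$. ∎
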